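\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\sys}{\texttt{Cascade}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Diff}{\textsc{Diff}}
\newcommand{\Run}{\textsc{Run}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{\bf Training Is as Hard as Averaging: Near-Optimal Worst-Case I/O for Smooth Finite Sums on Every Fixed Storage Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training data on disk is read in blocks, while the theory of stochastic gradient methods assumes access to single examples. Shuffling strategies such as CorgiPile choose one way of reading the blocks and analyze SGD under it. They leave open what the best algorithm can achieve on a given arrangement of the data.

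We answer this question, up to logarithmic factors, for \emph{every} fixed read-only storage design: any family of possibly overlapping blocks of uncoded tuples, with arbitrary read costs. Two numbers decide the answer. One is the cost $S$ of a full scan. The other is the least $\Gamma$ such that a column average can be estimated to normalized error $\delta$ at cost $\Gamma/\delta$, for all $\delta$. Consider first-order algorithms that pay for every access, on worst-case data of unrestricted dimension. For smooth convex losses with condition number $\kappa\ge7$, the optimal cost is $\tilde\Theta((S+\Gamma\sqrt\kappa)\log(1/\epsilon))$. For mean-squared $L$-smooth non-convex losses with initial gap $\Delta\ge\epsilon^2/L$, it is $\tilde\Theta(S+\Gamma L\Delta/\epsilon^2)$. The convex upper bound comes from a new multilevel accelerated method, and the lower bounds turn any obstruction to averaging into a hard training problem. As an application, take $N$ unit-cost blocks of $b\le N$ tuples. Two deterministic copies attain the optimal random-access complexities divided by $b$, up to logarithms, with no random shuffle. With storage for only $2-\alpha$ copies, $\Gamma$ is larger by a factor $\Omega(\alpha^2\sqrt b)$.
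\end{abstract}

\section{Introduction}

Large training sets live in database tables, files and object stores. These systems deliver a block of tuples for roughly the price of one tuple. When the data does not fit in memory, the cost of training therefore depends on how tuples are grouped into blocks and on which blocks are read.

\paragraph*{\underline{Optimization with Random Access}}
If each of the $m$ tuples can be fetched at unit cost, the theory is essentially complete. Strongly convex problems with condition number $\kappa$ take about $(m+\sqrt{m\kappa})\log(1/\epsilon)$ gradient evaluations~\cite{katyusha,lanzhou,ws}. Non-convex problems take about $m+\sqrt m\,L\Delta/\epsilon^2$~\cite{spider,page,peng}. The optimal methods draw fresh random tuples at every step.

\paragraph*{\underline{A Gap between Theory and Storage}}
Tuples that share a block may be nearly identical, for instance when the table is sorted by label. A block of $b$ tuples can then be worth a single sample. A system can respond by reordering the data, keeping several copies, or mixing short and long reads. Each choice defines a different optimization model, and random-access theory does not say what is optimal in it.

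\paragraph*{\underline{Existing Approaches and Their Limits}}
Bismarck~\cite{bismarck} combines a scan with a reservoir sample. CorgiPile, due to Xu et al.~\cite{corgi}, loads random blocks and shuffles their tuples in memory. Its rate degrades with a clustering factor $h_D$, which can be as large as $b$. Corgi$^2$~\cite{corgi2} lowers this factor with an offline pass. These works study particular algorithms on particular layouts. They do not separate the loss caused by the storage from the loss caused by the optimizer.

\paragraph*{\underline{Our Contributions}}
We address the following questions.
\begin{quote}\em
Given an arbitrary storage design, what is the least I/O needed to train on it? Can one optimizer be nearly optimal on all designs? Which designs make shuffling unnecessary?
\end{quote}
Throughout, the design is fixed and read-only, tuples are stored uncoded, algorithms use values and gradients, and the data is worst-case.

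\medskip
{\bf C1. A Single Factor for Each Design.}
We define a factor $\Gamma$ through the approximate \texttt{AVG} query on one numerical column. Its definition involves no optimization problem.

{\bf C2. A Multilevel Accelerated Algorithm.}
For smooth convex losses with a strongly convex average, our algorithm \sys{} has cost $\tilde O((S+\Gamma\sqrt\kappa)\log(1/\epsilon))$ on every design, where $S$ is the cost of a scan (Theorem~\ref{thm:cu}). It retains acceleration although its gradient errors persist over many steps. For mean-squared smooth non-convex losses, nested variance reduction gives $\tilde O(S+\Gamma L\Delta/\epsilon^2)$ (Theorem~\ref{thm:nu}).

{\bf C3. Matching Lower Bounds on Every Design.}
For $\kappa\ge7$ and $L\Delta\ge\epsilon^2$ respectively, no randomized algorithm that pays for every access beats these bounds in high dimension by more than logarithmic factors (Theorems~\ref{thm:cl} and~\ref{thm:nl}). This holds for each design separately. A version of the lower bounds also allows a buffer of whole blocks.

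{\bf C4. A Threshold at Two Copies.}
For $N$ unit-cost blocks of size $b\le N$, a single copy has $\Gamma\asymp\sqrt N$ in any order. Storage for $2-\alpha$ copies still has $\Gamma\gtrsim\alpha^2\sqrt N$. Two deterministic copies have $\Gamma\asymp\sqrt{N/b}$, and further copies improve this by at most a constant factor (Proposition~\ref{prop:designs}).

\paragraph*{\underline{Overview}}
Section~\ref{sec:pre} sets up the model. Section~\ref{sec:designs} defines $\Gamma$ and evaluates it for common designs. Section~\ref{sec:alg} gives the algorithm and the theorems. Section~\ref{sec:rel} discusses related work, and Section~\ref{sec:con} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Finite-Sum Optimization}
Tuple $i\in[m]$ defines a differentiable loss $f_i:\R^d\to\R$, and the objective is
\[
F(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad F^*=\inf F .
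\]
Algorithms start at $0$ and know the constants of the problem class. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants. A tilde hides powers of $\log(2m)$ and $\log(2\kappa)$, but no dependence on $\epsilon$.

\subsection{Storage Designs}
A \emph{design} is a finite family of \emph{blocks} $B\subseteq[m]$ that covers $[m]$, with a positive cost for each block. Blocks may overlap and may differ in size. They can represent pages, replicas, index lookups or range scans. For $U\subseteq[m]$, let $c(U)$ be the least total cost of blocks covering $U$. The \emph{scan cost} is $S=c([m])$.

\subsection{Algorithms and Their Cost}
To \emph{read} a block, an algorithm names finitely many points and pays the cost of the block. It receives $f_i(x)$ and $\nabla f_i(x)$ for each tuple $i$ of the block and each named point $x$. Each pair $(i,x)$ is one \emph{evaluation}. All other computation is free, and the algorithm may remember every answer.

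An algorithm with a \emph{buffer of capacity $n$} may also retain blocks it has read, of total cost at most $n$. It may evaluate their tuples adaptively for free. Our algorithms use $n=0$.

We say that a task \emph{requires cost $C$} if the following holds for every finite $Q$. There are a dimension and a distribution of instances on which every randomized algorithm with at most $Q$ evaluations and cost less than $C$ fails with probability more than $1/3$. Our upper bounds are stated in expectation. Markov's inequality converts them to this form with a constant-factor loss.

\section{Storage Designs for Averaging}\label{sec:designs}

\noindent\textbf{Factor $\Gamma$.}
Suppose we want the average $\bar g$ of a column $g\in\R^m$ and can spend $k$. We draw random weights $w\in\R^m$ with $c(\operatorname{supp}w)\le k$ and report $\sum_iw_ig_i$. The weights may be negative, and the estimate may be biased. Define
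\begin{equation}\label{eq:gamma}
V(k)=\inf_{w}\ \sup_{\frac1m\sum_ig_i^2\le1}\ \E\Big(\sum_iw_ig_i-\bar g\Big)^2,
\qquad
\Gamma=\sup_{k>0}\,k\sqrt{V(k)} .
\end{equation}
For buffered algorithms we use $\Gamma_n$, the same supremum restricted to $k\ge2n$. Thus $\Gamma_0=\Gamma$.

Clearly $V\le1$, and $V(k)=0$ for $k\ge S$. If $k<S$, some weight is always zero, so a column of random signs shows $V(k)\ge1/m^2$. Hence
\begin{equation}\label{eq:range}
1\le S/\Gamma\le m .
\end{equation}
In the next two subsections $m=Nb$, blocks hold at most $b$ tuples, and each read costs $1$.

\subsection{``One Copy''}
The blocks partition the table into $N$ parts. This is the design read by CorgiPile. Averaging $k$ random blocks has variance at most $1/k$. In the notation of~\cite{corgi}, this is the worst case $h_D=b$.

\subsection{``Two Copies''}
Keep the table in its original order, in $N$ blocks of $b$ consecutive tuples. Add a second copy that deals the tuples into $N$ piles, with tuple $i$ in block $i\bmod N$. The construction uses no randomness.

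\begin{example}
Let $N=b$ and view the data as a square matrix. The blocks of the two copies are its rows and its columns. Read $a$ random rows and $a$ random columns, and report
\[
\text{mean of the rows}+\text{mean of the columns}-\text{mean of the $a^2$ crossings}.
\]
The subtraction cancels every effect that depends only on the row or only on the column. The variance falls from $1/a$ to at most $1/a^2$.
\end{example}

\subsection{Analysis and Summary}

\begin{proposition}\label{prop:designs}
Let $m=Nb$, and let all blocks have unit cost and size at most $b$.
\begin{enumerate}
\item Every design has $S\ge N$ and $\Gamma\ge\frac13\sqrt{1+N/b}$. Also $\Gamma_n\ge\frac13\sqrt{N/b}$ for $n\le N/4$.
\item A design with at most $(2-\alpha)N$ blocks, $0<\alpha\le1$, has $\Gamma_n\ge\alpha^2\sqrt N/6$ for $n\le\alpha N/4$.
\item One Copy has $S=N$ and $\Gamma\le\sqrt{2N}$.
\item Two Copies has $S=N$ and $\Gamma\le4\sqrt{1+N/b}$.
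\end{enumerate}
\end{proposition}

Table~\ref{tab} combines these values with the theorems of the next section. Its first row is One Copy with $b=1$. Its second row is a single block of cost $N$, for which $V(k)=1$ when $k<N$.

\begin{table}[h]\centering\small
\caption{Optimal worst-case cost without a buffer, up to constant and logarithmic factors. Here $K=L\Delta/\epsilon^2$.}\label{tab}
\smallskip
\begin{tabular}{l|cc|cc}
\hline
\bf Design & $S$ & $\Gamma$ & \bf Strongly convex (per $\log\frac1\epsilon$) & \bf Non-convex\\\hline
Single tuples & $m$ & $\sqrt m$ & $m+\sqrt{m\kappa}$ & $m+\sqrt m\,K$\\
Full scan only & $N$ & $N$ & $N\sqrt\kappa$ & $NK$\\
One Copy & $N$ & $\sqrt N$ & $(m+\sqrt{bm\kappa})/b$ & $(m+\sqrt{bm}\,K)/b$\\
Two Copies, $b\le N$ & $N$ & $\sqrt{N/b}$ & $(m+\sqrt{m\kappa})/b$ & $(m+\sqrt m\,K)/b$\\\hline
\end{tabular}
\end{table}

\section{\sys}\label{sec:alg}

An estimate with error $\delta$ costs $O(\Gamma/\delta)$. We can therefore afford error about $2^{-\ell}$ once every $2^\ell$ steps, for all $\ell$ simultaneously. The difficulty is that such an estimate is reused for many steps, and momentum accumulates its error. \sys{} handles this as follows.
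\begin{quote}\em
Arrange the steps of accelerated gradient descent in a binary tree. Between two sibling subtrees, estimate how much the gradient has changed. After each subtree, move the state slightly back toward where that subtree began.
\end{quote}

\subsection{The \sys{} Algorithm}

The estimators in~\eqref{eq:gamma} can be made unbiased at a constant-factor cost.

\begin{lemma}\label{lem:unbiased}
For every $\delta>0$ there are random weights $w$ with $\E w_i=1/m$ for all $i$ and $\E\,c(\operatorname{supp}w)\le50\Gamma/\delta$, such that all vectors $g_1,\dots,g_m$ satisfy
\[
\E\Big\|\sum_iw_ig_i-\bar g\Big\|^2\le\frac{\delta^2}m\sum_i\|g_i\|^2 .
\]
\end{lemma}

The call $\Diff(y,x;\delta)$ draws fresh weights from Lemma~\ref{lem:unbiased} and returns $\sum_iw_i(\nabla f_i(y)-\nabla f_i(x))$. With $L,\mu,\kappa$ as in Assumption~\ref{as:c} below, Algorithm~\ref{alg} uses
\[
\theta=\frac1{2\sqrt\kappa},\qquad J=\big\lfloor\log_2\min\{\sqrt\kappa,\,S/\Gamma\}\big\rfloor,\qquad\gamma=\frac1{8(J+1)} .
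\]

\begin{algorithm}[h]
\caption{\sys}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Initialize} $x=z=0$.
\FOR{$\lceil4\sqrt\kappa\,2^{-J}\ln(2/\epsilon)\rceil$ epochs}
\STATE Compute $\nabla F(x)$ by a scan, and set $(x,z)\leftarrow\Run(J,x,z,\nabla F(x))$.
\ENDFOR
\STATE {\bf Return} $x$.
\medskip
\STATE {\bf Procedure} $\Run(\ell,x,z,v)$:
\IF{$\ell=0$}
\STATE $y=(x+\theta z)/(1+\theta)$;\quad $g=v+\Diff(y,x;1)$;
\STATE $z'=(1-\theta)z+\theta y-\theta g/\mu$;\quad $x'=(1-\theta)x+\theta z'$.
\ELSE
\STATE $(x_1,z_1)=\Run(\ell-1,x,z,v)$;
\STATE $v_1=v+\Diff\big(x_1,x;\gamma/(3\cdot2^\ell)\big)$;
\STATE $(x',z')=\Run(\ell-1,x_1,z_1,v_1)$.
\ENDIF
\STATE {\bf Return} $(1-\gamma)(x',z')+\gamma(x,z)$.
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Intuition behind \sys.}
An error in $v$ amounts to adding a linear function to $F$, so each recursive call still faces a strongly convex problem. Averaging in the last line gains a Jensen gap, which is large exactly when the tuple gradients have changed a lot. This gain pays for the variance of the next call to \Diff. The averaging slows progress by a factor $1-\gamma$ per level, and hence by a constant overall.

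\medskip
\noindent\textbf{Performance.}
The algorithm stores $O(\log 2m)$ vectors and evaluates each tuple it reads at no more than two points. It depends on the design only through $S$, $\Gamma$, the scan and the weights. We do not charge for finding optimal weights or covers, which may be hard for a general design. For One Copy and Two Copies, the proof of Proposition~\ref{prop:designs} gives explicit weights that are optimal up to constants.

\subsection{Convergence Analysis}

\paragraph*{\underline{Strongly convex objective}}
This case includes ridge regression and regularized logistic regression.

\begin{assumption}\label{as:c}
Each $f_i$ is convex with $L$-Lipschitz gradient, and $F$ is $\mu$-strongly convex. Write $\kappa=L/\mu$.
\end{assumption}

\begin{theorem}\label{thm:cu}
Under Assumption~\ref{as:c}, on every design and for $0<\epsilon\le1/4$, \sys{} returns $x$ with $\E F(x)-F^*\le\epsilon(F(0)-F^*)$ at expected cost
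\[
O\Big(\big(S+\Gamma\sqrt\kappa\,\log^2(2m)\big)\log\frac1\epsilon\Big).
\]
\end{theorem}

\noindent\textbf{Tightness.}
The same two numbers give a lower bound.

\begin{theorem}\label{thm:cl}
Fix any design, a buffer capacity $0\le n\le S/4$, $\kappa\ge7$ and $0<\epsilon\le1/4$. Under Assumption~\ref{as:c}, finding $x$ with $F(x)-F^*\le\epsilon(F(0)-F^*)$ requires cost
\[
\Omega\Big(\frac{S+\Gamma_n\sqrt\kappa}{\log(m\kappa)}\,\log\frac1\epsilon\Big),
\]
even when all losses are quadratic.
\end{theorem}

In Theorem~\ref{thm:cl} the data may depend on the design. At very high accuracy this dependence can be removed.

\begin{corollary}\label{cor:random}
Suppose the design is drawn at random, independently of the data, from $R$ designs that have the same $S$ and $\Gamma_n$. Then Theorem~\ref{thm:cl} still holds for $\epsilon\le(4R)^{-2}$.
\end{corollary}

Taking $R=m!$ shows that one uniformly shuffled copy has the same worst-case linear rate as an unshuffled one as $\epsilon\to0$, up to logarithms. The corollary says nothing about moderate accuracy.

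\medskip
\noindent\textbf{Comparison to CorgiPile.}
Consider any algorithm that reads one copy and buffers up to a quarter of its blocks. By Proposition~\ref{prop:designs} and Theorem~\ref{thm:cl}, it needs $\tilde\Omega(\sqrt{N\kappa}\log(1/\epsilon))$ reads on worst-case data. For $b\le N$, \sys{} on Two Copies divides this term by $\sqrt b$, up to logarithms.

The same comparison can be made in the physical time model of~\cite{corgi}, where a contiguous range of $\ell$ tuples costs $t_{\rm lat}+\ell t_{\rm t}$. Assume that $b=t_{\rm lat}/t_{\rm t}$ is an integer dividing $m$. A block of size $b$ costs $2t_{\rm lat}$, and a range meets at most $\ell/b+2$ such blocks. So every $c(U)$ is within a factor $2$ of $t_{\rm lat}$ times its unit-cost value. Therefore
\[
\Gamma\asymp\sqrt{m\,t_{\rm lat}t_{\rm t}}\quad\text{for one copy},\qquad
\Gamma\asymp t_{\rm lat}+\sqrt m\,t_{\rm t}\quad\text{for two copies}.
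\]
With the second copy, latency enters only additively.

\paragraph*{\underline{Non-convex objective}}
The factor $\Gamma$ also governs the search for stationary points.

\begin{assumption}\label{as:n}
$F(0)-F^*\le\Delta$, and $\frac1m\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
\end{assumption}

Here no momentum is needed, and nested variance reduction~\cite{snvrg} with the normalized steps of~\cite{spider} suffices.

\begin{theorem}\label{thm:nu}
Under Assumption~\ref{as:n} with $K=L\Delta/\epsilon^2\ge1$, on every design there is an algorithm that returns $x$ with $\E\|\nabla F(x)\|\le\epsilon$ at expected cost $O(S+\Gamma K\log^{3/2}(2m))$.
\end{theorem}

\begin{theorem}\label{thm:nl}
Fix any design and buffer capacity $n\ge0$. Under Assumption~\ref{as:n} with $K\ge1$, finding $x$ with $\|\nabla F(x)\|\le\epsilon$ requires cost $\Omega(S+\Gamma_nK)$.
\end{theorem}

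\section{Related Work}\label{sec:rel}

\paragraph*{Sampling and storage}
Our question comes from CorgiPile~\cite{corgi}. That paper and Corgi$^2$~\cite{corgi2} analyze plain SGD under a bound on the gradient variance, which we do not assume. Block-level sampling is a classical database topic~\cite{cds}. The quantity $V(k)$ is close to the worst-case error of semilinear estimators studied by Chen, Valiant and Valiant~\cite{cvv}, where the sampling distribution is given. The row-and-column estimator is an instance of Boolean-sum approximation~\cite{gordon}, whose mixed differences also underlie multi-index Monte Carlo~\cite{mimc}. Replicas with different layouts appear in fractured mirrors~\cite{mirrors}. Gradient coding uses replication to tolerate slow machines~\cite{gw}.

\paragraph*{Variance reduction}
Analyses under arbitrary sampling~\cite{qian,tyurin} give upper bounds for a chosen sampling scheme. SILAGE~\cite{silage} exploits a block structure but counts gradient evaluations. We know of no earlier matching bounds for every access structure. That goal is analogous to universal optimality for network algorithms~\cite{hwz}.

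\sys{} draws on nested reference points~\cite{snvrg} and on the negative momentum of Katyusha~\cite{katyusha}. Its last line resembles Lookahead~\cite{lookahead}, applied at every scale. The cost law $1/\delta$ also arises in quantum mean estimation, and Lemma~\ref{lem:unbiased} is randomized multilevel debiasing~\cite{rg} as used there by Sidford and Zhang~\cite{sz}. The closest accelerated result is the quantum Katyusha method of Zhang et al.~\cite{zzfwl}. Read with $S=m$ and $\Gamma=\sqrt d$, its bound contains the term $S^{1/3}\Gamma^{2/3}\sqrt\kappa$. The corresponding term in Theorem~\ref{thm:cu} is $\Gamma\sqrt\kappa$.

\paragraph*{Lower bounds}
Chain quadratics go back to Nesterov~\cite{nesterov}. Finite-sum and distributed lower bounds split the links of a chain among the components~\cite{as,ws}. For a general design, each tuple may carry partial information about every link, and our tensor construction is built to handle this. The random rotation argument is related to the Krylov reduction of~\cite{chewi}. The non-convex instance adapts the gated chains of~\cite{carmon,arjevani} and especially the dense hiding of Peng, Tang and Jia~\cite{peng}. We replace their random sign tables by the dual solution of~\eqref{eq:gamma}.

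\section{Conclusion}\label{sec:con}

On every fixed design, the scan cost and the averaging factor determine the worst-case unbuffered I/O of the two problem classes above, up to logarithms. Choosing a layout for these training problems therefore reduces to choosing one for \texttt{AVG}. The model does not include the cost of building the design, writes during training, coded storage, or buffers of individually selected tuples. The lower bounds need very high dimension. We also leave open whether the logarithmic gaps can be closed and whether $\Gamma_n$ is attainable with a buffer on every design.

\clearpage
\appendix
\centerline{\LARGE\bf Proofs}

\section{Preliminaries}

Let $\bar w=(1/m,\dots,1/m)$ be the vector of exact weights.

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
By summing over coordinates, it suffices to treat a scalar column with $\frac1m\sum_ig_i^2=1$. Let $\delta_j=2^{-j}\delta/5$ and $k_j=2\Gamma/\delta_j$ for $j\ge0$. Since $V(k_j)\le\delta_j^2/4$, there are weights $w^j$ of cost at most $k_j$ with worst-case mean squared error at most $\delta_j^2$. Stop at the first $j_*$ with $k_{j_*}\ge S$, and take $w^{j_*}=\bar w$. With independent Bernoulli variables $I_j$ of mean $2^{-3j/2}$, put
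\[
w=w^0+\sum_{j=1}^{j_*}2^{3j/2}I_j\,(w^j-w^{j-1}).
\]
Given all the $w^j$, the mean of $w$ is $\bar w$. Also $\E\ip{w^j-w^{j-1}}g^2\le9\delta_j^2$, and $\sum_{j\ge1}2^{-j/2}<5/2$. So the variance is at most $\sum_{j\ge1}2^{3j/2}\cdot9\delta_j^2\le\delta^2$. The expected cost is at most $k_0+\sum_{j\ge1}2^{-3j/2}(k_j+k_{j-1})\le5k_0=50\Gamma/\delta$.
\end{proof}

The next lemma is the only link between $V(k)$ and our hard instances.

\begin{lemma}[Hard vectors]\label{lem:dual}
Let $V(k)>0$ and $H^2=65/V(k)$. There are $h_1,\dots,h_m\in\R^{m+1}$ whose mean $\bar h$ is a unit vector, such that
\[
\ip{h_i}{\bar h}=1,\qquad\frac1m\sum_i\|h_i\|^2\le H^2,\qquad\|\Pi_U\bar h\|\le\frac18\ \text{ whenever }c(U)\le k .
\]
Here $\Pi_U$ is the orthogonal projection onto $\operatorname{span}\{h_i:i\in U\}$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be the convex hull of the matrices $(w-\bar w)(w-\bar w)^\top$ with $c(\operatorname{supp}w)\le k$. Let $\mathcal M=\{M\succeq0:\operatorname{tr}M=m\}$. Each $A\in\mathcal A$ comes from a random weight vector whose worst-case mean squared error is $\max_{M\in\mathcal M}\operatorname{tr}(AM)$. This maximum is therefore at least $V(k)$.

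For a bilinear function on two convex sets, one of them compact, infimum and maximum can be exchanged~\cite{sion}. So a single $M\in\mathcal M$ has $\operatorname{tr}(AM)\ge V(k)$ for all $A\in\mathcal A$. Write $M_{ij}=\ip{g_i}{g_j}$ with $g_i\in\R^m$, and set $z_i=g_i-\bar g$. Then $\sum_iz_i=0$ and $\frac1m\sum_i\|z_i\|^2\le1$.

If $\sum_iw_i=1$, then $\sum_iw_iz_i=\sum_i(w_i-1/m)g_i$. By homogeneity, every $w$ with $c(\operatorname{supp}w)\le k$ satisfies
\[
\Big\|\sum_iw_iz_i\Big\|^2\ge V(k)\Big(\sum_iw_i\Big)^2 .
\]
Put $h_i=(1,\,8z_i/\sqrt{V(k)})$, so that $\bar h=(1,0)$. The first two claims follow, using $V(k)\le1$. The display gives $\|h\|\ge8|\ip h{\bar h}|$ for all $h\in\operatorname{span}\{h_i:i\in U\}$, which is the third.
\end{proof}

\begin{lemma}[Phases]\label{lem:phase}
Let $k>0$ and $k\ge2n$. A run of cost $C$ splits into at most $2C/k+1$ consecutive phases with the following properties. Every phase but the last ends with a \emph{closing read}. The tuples evaluated in phase $p$, apart from its closing read, form a set $U_p$ with $c(U_p)\le k$.
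\end{lemma}

\begin{proof}
Close a phase at the first read that brings its cost above $k/2$. Before that read, every evaluated tuple lies in a block that was buffered when the phase began or was read during it. These blocks cost at most $n+k/2\le k$.
\end{proof}

\begin{lemma}[One scan]\label{lem:scan}
The tasks of Theorems~\ref{thm:cl} and~\ref{thm:nl} require cost $S$.
\end{lemma}

\begin{proof}
In dimension one, take $f_i(x)=\frac L2x^2-(a+R\zeta_i)x$. Here $a=\pm\sqrt{2L\Delta}$ has a random sign, with $\Delta=1$ for Theorem~\ref{thm:cl}, and $\zeta$ is a standard Gaussian vector in the hyperplane $\sum_i\zeta_i=0$. Then $F(x)=\frac L2x^2-ax$ has initial gap $\Delta$, and a successful output has the sign of $a$.

An algorithm of cost below $S$ reads a proper subset $U$ of the tuples. For each such $U$ the Gaussian vector $(\zeta_i)_{i\in U}$ is nondegenerate. So the laws of $(a+R\zeta_i)_{i\in U}$ under the two signs have total variation distance tending to $0$ as $R\to\infty$. The event that exactly $U$ is read and the output is positive depends only on these coefficients and the algorithm's random seed. Summing over the finitely many $U$, the success probability is at most $1/2+o(1)$, uniformly over algorithms.
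\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:cu}}

Let $x^*$ minimize $F$, and define
\[
D(x,y)=F(x)-F(y)-\ip{\nabla F(y)}{x-y},\qquad
G(x,y)=\frac1{mL}\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2 .
\]
A convex function with $L$-Lipschitz gradient satisfies $f(x)-f(y)-\ip{\nabla f(y)}{x-y}\ge\|\nabla f(x)-\nabla f(y)\|^2/(2L)$~\cite[Theorem 2.1.5]{nesterov}. Hence $G\le2D$. By Lemma~\ref{lem:unbiased}, $\Diff(y,x;\delta)$ is unbiased for $\nabla F(y)-\nabla F(x)$, with variance at most $\delta^2LG(x,y)$.

For $e\in\R^d$, define the tilted objective and its potential by
\[
F_e(x)=F(x)+\ip ex,\qquad\Phi_e(x,z)=F_e(x)-F_e(x^*)+\frac\mu2\|z-x^*\|^2 .
\]
The potential may be negative when $e\ne0$. Define the contraction rates
\[
\theta'_0=\theta,\qquad\theta_\ell=(1-\gamma)\theta'_\ell,\qquad\theta'_{\ell+1}=1-(1-\theta_\ell)^2 .
\]
For $\ell\le J$ they satisfy $\theta_\ell\le2^\ell\theta\le1/2$.

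\begin{lemma}\label{lem:run}
Fix $0\le\ell\le J$ and arbitrary $x,z,v$, and put $e=v-\nabla F(x)$. Let $(x^+,z^+)=\Run(\ell,x,z,v)$, and define $\rho$ by $x^+=(1-\theta_\ell)x+\theta_\ell(z+\rho)$. Then
\begin{equation}\label{eq:inv}
\E\Big[\Phi_e(x^+,z^+)+\frac\gamma2\big(G(x,x^+)+\mu\|z^+-z\|^2\big)+\frac{\gamma\mu}{16}\|\rho\|^2\Big]\le(1-\theta_\ell)\,\Phi_e(x,z).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{The averaging step.}
Expand $\Phi_e$ around $(x^+,z^+)=(1-\gamma)(x',z')+\gamma(x,z)$. The linear terms cancel and both remainders are nonnegative, so
\[
(1-\gamma)\Phi_e(x',z')+\gamma\Phi_e(x,z)-\Phi_e(x^+,z^+)\ge\gamma\Big(D(x,x^+)+\frac\mu2\|z-z^+\|^2\Big).
\]
Moreover $x'=(1-\theta'_\ell)x+\theta'_\ell(z+\rho)$ with the same $\rho$. Since $G\le2D$ and $1-\gamma\ge7/8$, it suffices to prove
\begin{equation}\label{eq:pre}
\E\Big[\Phi_e(x',z')+\frac{\gamma\mu}{14}\|\rho\|^2\Big]\le(1-\theta'_\ell)\,\Phi_e(x,z).
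\end{equation}

\noindent\textbf{The case $\ell=0$.}
Let $\eta=\theta^2/\mu=1/(4L)$, $h=\nabla F_e(y)=\E g$, and $\tilde z=(1-\theta)z+\theta y$. The definition of $y$ gives $y=(1-\theta)x+\theta\tilde z$, so $x'=y-\eta g$. By smoothness and direct expansion,
\begin{align*}
\E F_e(x')&\le F_e(y)-\eta\|h\|^2+\tfrac\eta8\E\|g\|^2,\\
\tfrac\mu2\E\|z'-x^*\|^2&=\tfrac\mu2\|\tilde z-x^*\|^2+\ip h{(1-\theta)(x-y)+\theta(x^*-y)}+\tfrac\eta2\E\|g\|^2,\\
\|\tilde z-x^*\|^2&=(1-\theta)\|z-x^*\|^2+\theta\|y-x^*\|^2-\theta(1-\theta)\|z-y\|^2 .
\end{align*}
We also have
\[
F_e(y)+\ip h{x-y}=F_e(x)-D(x,y),\qquad F_e(y)+\ip h{x^*-y}+\tfrac\mu2\|x^*-y\|^2\le F_e(x^*).
\]
Combining these relations with $\|h\|^2=\E\|g\|^2-\E\|g-h\|^2$ gives
\[
\E\Phi_e(x',z')\le(1-\theta)\Phi_e(x,z)-(1-\theta)D(x,y)+\eta\E\|g-h\|^2-\tfrac{3\eta}8\E\|g\|^2-\tfrac\mu2\theta(1-\theta)\|z-y\|^2 .
\]
The variance term is absorbed, because $\eta\E\|g-h\|^2\le G(x,y)/4\le(1-\theta)D(x,y)$. Finally $\rho=z'-z=\theta(y-z)-\theta g/\mu$, so $\mu\|\rho\|^2\le2\mu\theta^2\|z-y\|^2+2\eta\|g\|^2$. Since $\theta\le1/2$, the last two terms of the display sum to at most $-\frac3{16}\mu\E\|\rho\|^2$. This proves~\eqref{eq:pre}.

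\medskip
\noindent\textbf{The case $\ell\ge1$.}
Write $\tau=\theta_{\ell-1}$, and let $\rho_1,\rho_2$ be the vectors $\rho$ of the two recursive calls. Let $\zeta=v_1-\nabla F_e(x_1)$. Given the first call, $\zeta$ has mean zero and second moment at most $\gamma^2LG(x,x_1)/(9\cdot4^\ell)$.

The second call has tilt $e+\zeta$, and $\Phi_{e+\zeta}(x,z)=\Phi_e(x,z)+\ip\zeta{x-x^*}$. Its output satisfies
\[
(x'-x^*)-(1-\tau)(x_1-x^*)=\tau(z_1+\rho_2-x^*).
\]
Apply~\eqref{eq:inv} to the second call, conditionally on everything before it. Since $\E\ip\zeta{z_1-x^*}=0$, we obtain
\[
\E\Big[\Phi_e(x',z')+\frac{\gamma\mu}{16}\|\rho_2\|^2\Big]\le(1-\tau)\E\Phi_e(x_1,z_1)-\tau\E\ip\zeta{\rho_2}.
\]
By Young's inequality and $\tau^2\kappa\le4^{\ell-2}$,
\[
-\tau\E\ip\zeta{\rho_2}\le\frac{\gamma\mu}{128}\E\|\rho_2\|^2+\frac{32\tau^2}{\gamma\mu}\E\|\zeta\|^2
\le\frac{\gamma\mu}{128}\E\|\rho_2\|^2+\frac{2\gamma}9\E G(x,x_1).
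\]
Now add $1-\tau$ times~\eqref{eq:inv} for the first call. The term in $G$ is absorbed, since $2/9\le(1-\tau)/2$. What remains is
\begin{gather*}
\E\Big[\Phi_e(x',z')+\frac{\gamma\mu}{16}X\Big]\le(1-\tau)^2\Phi_e(x,z),\\
X=8(1-\tau)\|z_1-z\|^2+(1-\tau)\|\rho_1\|^2+\tfrac78\|\rho_2\|^2 .
\end{gather*}
Substituting $x_1=(1-\tau)x+\tau(z+\rho_1)$ into $x'=(1-\tau)x_1+\tau(z_1+\rho_2)$ shows that
\[
(2-\tau)\rho=(z_1-z)+(1-\tau)\rho_1+\rho_2 .
\]
By Cauchy--Schwarz and $\tau\le1/2$,
\[
\|\rho\|^2\le\frac{\frac1{8(1-\tau)}+(1-\tau)+\frac87}{(2-\tau)^2}\,X
\le\Big(\frac1{2-\tau}+\frac{11/28}{(2-\tau)^2}\Big)X\le\frac78X .
\]
This gives~\eqref{eq:pre}.
\end{proof}

\noindent\textbf{Bound on the error.}
Each epoch starts with $e=0$, so it multiplies $\E\Phi_0$ by at most $1-\theta_J$. Since $\sum_{\ell<J}\theta_\ell/2\le1/4$,
\[
\theta_J=2^J\theta(1-\gamma)^{J+1}\prod_{\ell<J}(1-\theta_\ell/2)\ge\frac78\cdot\frac34\cdot2^J\theta\ge\frac{2^J}{4\sqrt\kappa}.
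\]
The accuracy claim follows from $F(x)-F^*\le\Phi_0(x,z)$ and $\Phi_0(0,0)\le2(F(0)-F^*)$.

\medskip
\noindent\textbf{Bound on the cost.}
An epoch makes $2^{J-\ell}$ calls to \Diff{} at level $\ell$. Its expected cost is therefore at most $S+50\Gamma\,2^J(1+3J/\gamma)$. The choice of $J$ gives $S\sqrt\kappa\,2^{-J}\le2\max\{S,\Gamma\sqrt\kappa\}$, and $J\le\log_2m$ by~\eqref{eq:range}. Multiplying by the number of epochs completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cl}}

We first show how to amplify a ridge regression problem whose solution is not close to the span of any cheap set of rows.

\begin{lemma}[Tensor chain]\label{lem:tensor}
Let $0<k<S$, $k\ge2n$ and $0<\nu\le1$. Let $a_1,\dots,a_m$ be vectors of norm at most $1$ in a Euclidean space $E$, and let $|y_i|\le1$. Let $\xi$ minimize
\[
\frac1m\sum_i(y_i-\ip{a_i}\xi)^2+\nu\|\xi\|^2,
\]
and write the minimum as $\nu-\mu_0$. Assume that:
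\begin{enumerate}
\item $\mu_0\ge5/\kappa$;
\item whenever $c(U)\le k$, the projection of $\xi$ onto $E_U=\operatorname{span}\{a_i:i\in U\}$ has norm at most $\tau\|\xi\|$;
\item $\|\xi\|^{2(t+1)}(1-\tau^{2t})\ge e^{-\lambda}$ for an integer $t\ge1$ and some $\lambda>0$.
\end{enumerate}
Then the task of Theorem~\ref{thm:cl} requires cost $k\ln(1/\epsilon)/(6\lambda)$.
\end{lemma}

\begin{proof}
Fix an integer $P\ge1$, and consider algorithms with at most $P$ phases in the sense of Lemma~\ref{lem:phase}. We show that their relative error is at least $e^{-\lambda P}/2$ with probability at least $0.99$.

\medskip
\noindent\textbf{The instance.}
Let $T=P(t+1)$ and $\Hs=\bigoplus_{j=0}^TE^{\otimes j}$, with $E^{\otimes0}=\R$. For $x=(x_0,\dots,x_T)\in\Hs$, let $x_j\cdot a$ be the contraction of the last factor of $x_j$ with $a$. Define
\[
q_i(x)=\frac12\sum_{j=1}^T\|y_ix_{j-1}-x_j\cdot a_i\|^2+\frac{\mu_0}2\|x\|^2+\frac{\nu-\mu_0}2\|x_T\|^2,
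\qquad f_i(x)=q_i(x)-\nu x_0 .
\]
Each Hessian lies between $\mu_0I$ and $(4+\nu)I\preceq5I$. After scaling, Assumption~\ref{as:c} holds.

Minimize $F$ over $x_T,x_{T-1},\dots$ in turn. When $x_j$ is eliminated, the terms that contain it are its link to $x_{j-1}$ and $\frac\nu2\|x_j\|^2$. This is a scaled copy of the ridge problem for each coordinate of $x_{j-1}$. Its solution is $x_j=x_{j-1}\otimes\xi$, with value $\frac{\nu-\mu_0}2\|x_{j-1}\|^2$. Adding $\frac{\mu_0}2\|x_{j-1}\|^2$ restores the same form one level down. Hence $x_j^*=\xi^{\otimes j}$ and $F(0)-F^*=\nu/2$. Since $F(x)-F^*$ is the average of $q_i(x-x^*)$,
\begin{equation}\label{eq:rel}
\frac{F(x)-F^*}{F(0)-F^*}\ge\|x_T-\xi^{\otimes T}\|^2 .
\end{equation}

\noindent\textbf{Reachable words.}
A word $(i_1,\dots,i_j)$ over $[m]$ with $j\le T$ stands for the vector $a_{i_1}\otimes\dots\otimes a_{i_j}$ at level $j$. The empty word stands for $1$ at level $0$. Longer words are discarded. If a nonempty set $\W$ of words is closed under prefixes, its span is closed under projection onto a level and under contraction. So $\nabla f_i$ maps $\operatorname{span}\W$ into $\operatorname{span}(\W\cup\W i)$, where $\W i$ is obtained by appending $i$ to every word.

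Start with $\W$ containing only the empty word. After a read or a buffer evaluation involving a set $B$ of tuples, replace $\W$ by $\W\cup\bigcup_{i\in B}\W i$. This preserves closure under prefixes. Pad the run to $P$ phases with empty ones. Every word of the final $\W$ then has the form
\[
u_1\iota_1u_2\iota_2\cdots u_P\iota_P,
\]
where $u_p$ is a word over $U_p$ and $\iota_p$ has at most one letter.

\medskip
\noindent\textbf{A separating vector.}
Let $\hat\xi=\xi/\|\xi\|$. The projection of $\hat\xi^{\otimes t}$ onto $E_{U_p}^{\otimes t}$ has norm at most $\tau^t$. So there is a unit vector $\chi_p\perp E_{U_p}^{\otimes t}$ with $\ip{\chi_p}{\hat\xi^{\otimes t}}^2\ge1-\tau^{2t}$. Define the unit vector
\[
\psi=(\chi_1\otimes\hat\xi)\otimes\dots\otimes(\chi_P\otimes\hat\xi)\in E^{\otimes T}.
\]
By the third assumption, $\ip\psi{\xi^{\otimes T}}^2\ge e^{-\lambda P}$.

Take a word of length $T$ in $\W$, and let $p$ be the first index with $|u_1\iota_1\cdots u_p\iota_p|\ge p(t+1)$. At most $(p-1)(t+1)$ letters precede $u_p$, and $u_p$ extends at least to position $p(t+1)-1$. Thus all $t$ positions paired with $\chi_p$ carry letters of $U_p$, and the word is orthogonal to $\psi$. Hence $\psi\perp\operatorname{span}\W$.

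\medskip
\noindent\textbf{Arbitrary algorithms.}
An algorithm need not stay in $\operatorname{span}\W$. To handle this, let $R=200(Q+1)\dim\Hs$ and work in $\Hs\otimes\R^R$, which consists of $R$ copies of $\Hs$. Put $q_i$ on every copy and the linear term on the first copy only. The minimizer is $x^*\otimes e_1$, and~\eqref{eq:rel} holds with $\xi^{\otimes T}\otimes e_1$ in place of $\xi^{\otimes T}$. Give the algorithm these losses composed with $O^\top$, for a uniformly random orthogonal map $O$.

Let $Z_1,\dots,Z_{Q+1}$ be independent standard Gaussian elements of $\Hs\otimes\R^R$, viewed as matrices with $R$ columns. Let $Y\subseteq\R^R$ be the span of all their rows.

We sample $O$ lazily. Keep a subspace $\mathcal K$ on which $O$ has been fixed. Given the past, $O$ is uniform among the orthogonal maps with that restriction. For a new query point $x$, the component of $O^\top x$ in $\mathcal K$ is determined. The remaining component has a known length and a uniform direction in $\mathcal K^\perp$. Generate that direction by projecting the next unused $Z_s$ onto $\mathcal K^\perp$, and add $O^\top x$ to $\mathcal K$. Do this for all points of a read. Then add the unrotated gradients to $\mathcal K$, sample $O$ on the new directions, and answer. Treat the output as one more query point.

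The space $\Hs\otimes Y$ contains every $Z_s$ and is invariant under all the Hessians. By induction on the reads and buffer evaluations,
\[
\mathcal K\subseteq(\operatorname{span}\W)\otimes e_1+\Hs\otimes Y .
\]
The subspace $Y$ has a rotation-invariant law and dimension at most $R/200$. By Markov's inequality, with probability at least $0.99$ there is a unit vector $e'\perp Y$ with $\ip{e'}{e_1}^2\ge1/2$. The unrotated output is orthogonal to $\psi\otimes e'$. By~\eqref{eq:rel}, its relative error is at least
\[
\ip{\psi\otimes e'}{\xi^{\otimes T}\otimes e_1}^2\ge e^{-\lambda P}/2 .
\]

\noindent\textbf{Bound on the cost.}
Put $\Lambda=\ln(1/(2\epsilon))/\lambda$. If $\Lambda>1$, let $P$ be the largest integer below $\Lambda$. By Lemma~\ref{lem:phase}, an algorithm of cost below $C_0=k(\Lambda-1)/2$ has at most $P$ phases, so it fails with probability at least $0.99$. Together with Lemma~\ref{lem:scan}, and for any value of $\Lambda$, the task requires cost
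\[
\max\{S,C_0\}\ge\frac{k+2C_0}3=\frac{k\Lambda}3\ge\frac{k\ln(1/\epsilon)}{6\lambda}.\qedhere
\]
\end{proof}

We apply the lemma twice.

\medskip
\noindent\textbf{The term in $S$.}
Take $k=S/2$, $\nu=1$, $y_i=1/2$, and let the $a_i$ be the standard basis of $\R^m$. Every coordinate of $\xi$ equals $1/(2m+2)$, so $\|\xi\|^2\ge1/(16m)$. The minimum is at most $1/4$, so $\mu_0\ge3/4\ge5/\kappa$. A set with $c(U)\le k$ misses a tuple, so we may take $\tau^2=1-1/m$. With $t=1$ and $\lambda=\ln(256m^3)$, the task requires cost
\begin{equation}\label{eq:Sterm}
\Omega\big(S\log(1/\epsilon)/\log(2m)\big).
\end{equation}

\noindent\textbf{The term in $\Gamma_n$.}
Choose $k\ge2n$ with $k\sqrt{V(k)}\ge\Gamma_n/2$ and $V(k)>0$. Then $k<S$. Take $h_i,\bar h,H$ from Lemma~\ref{lem:dual}, and let $q=4H/\sqrt\kappa$. If $q>1/32$, then $\Gamma_n\sqrt\kappa\lesssim k<S$ and~\eqref{eq:Sterm} suffices. Assume $q\le1/32$, and set
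\[
\sigma_i=\max\{H,\|h_i\|\},\qquad a_i=h_i/\sigma_i,\qquad y_i=1/\sigma_i=\ip{a_i}{\bar h},\qquad\nu=q/H^2 .
\]
Let $\Sigma=\frac1m\sum_ia_ia_i^\top$. The ridge objective is $(\xi-\bar h)^\top\Sigma(\xi-\bar h)+\nu\|\xi\|^2$. With $\beta=\nu\,\bar h^\top(\Sigma+\nu I)^{-1}\bar h$, its solution satisfies
\[
\xi=\bar h-\nu(\Sigma+\nu I)^{-1}\bar h,\qquad\ip\xi{\bar h}=1-\beta,\qquad\|\xi-\bar h\|^2\le\beta,\qquad\mu_0=\nu\beta .
\]

We bound $\beta$ from both sides. Since $\frac1m\sum_i\sigma_i^2\le2H^2$, Cauchy--Schwarz gives
\[
\ip{\bar h}x^2=\Big(\frac1m\sum_i\sigma_i\ip{a_i}x\Big)^2\le2H^2\,x^\top\Sigma x\quad\text{for all }x .
\]
So $\Sigma\succeq\bar h\bar h^\top/(2H^2)$, and $\beta\le2q\le1/16$. In the other direction, $\bar h^\top\Sigma\bar h\le H^{-2}$. Jensen's inequality then gives $\beta\ge\nu/(H^{-2}+\nu)\ge q/2$.

It follows that $\mu_0\ge q^2/(2H^2)=8/\kappa$ and $\|\xi\|\ge1-2q\ge15/16$. If $c(U)\le k$, then $\|\Pi_U\xi\|\le1/8+\sqrt\beta\le3/8$, so $\tau=1/2$ is valid. Take $t=\lceil\log_2\kappa\rceil$, so that $\tau^{2t}\le q$. Because $1-s\ge e^{-2s}$ on $[0,1/2]$, the third assumption holds with
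\[
\lambda=10q(t+1)\lesssim\frac{\log\kappa}{\sqrt{\kappa V(k)}} .
\]
Lemma~\ref{lem:tensor} gives cost $\Omega(\Gamma_n\sqrt\kappa\log(1/\epsilon)/\log\kappa)$. The larger of this bound and~\eqref{eq:Sterm} proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:random}]
For each of the $R$ designs, independently draw a hard instance for accuracy $R\epsilon\le1/4$. Rescale it to smoothness $L$ and initial gap $1$. Add these instances on disjoint sets of coordinates. The sum satisfies Assumption~\ref{as:c} and does not depend on which design is drawn.

Relative error $\epsilon$ on the sum gives relative error $R\epsilon$ on the summand that belongs to the drawn design. An algorithm for that summand can simulate the other summands for free. So Theorem~\ref{thm:cl} applies, and $\log(1/(R\epsilon))\ge\frac12\log(1/\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nu}}

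Let $J=\lceil\log_2(S/\Gamma)\rceil$, $s=\epsilon/(5L)$, $T=\lceil10K\rceil$ and $x_0=0$. For $0\le t<T$, compute $v_t=\nabla F(x_t)$ by a scan if $2^J$ divides $t$. Otherwise let $2^\ell$ be the largest power of two dividing $t$, and set
\[
v_t=v_{t-2^\ell}+\Diff\big(x_t,x_{t-2^\ell};\,2^{-\ell}/\sqrt J\big).
\]
Then set $x_{t+1}=x_t-sv_t/\|v_t\|$, with no move if $v_t=0$. Return a uniformly random $x_t$ with $t<T$.

The error $v_t-\nabla F(x_t)$ is a sum of the errors of at most $J$ calls to \Diff. Each has mean zero given the past. Each has second moment at most $L^2s^2/J$, because $\|x_t-x_{t-2^\ell}\|\le2^\ell s$. Hence $\E\|v_t-\nabla F(x_t)\|\le Ls$. Assumption~\ref{as:n} makes $\nabla F$ $L$-Lipschitz, so
\[
F(x_{t+1})\le F(x_t)-s\|\nabla F(x_t)\|+2s\|v_t-\nabla F(x_t)\|+Ls^2/2 .
\]
Summing gives $\frac1T\sum_{t<T}\E\|\nabla F(x_t)\|\le\Delta/(sT)+\frac52Ls\le\epsilon$.

The scans cost $S\lceil T/2^J\rceil\le S+\Gamma T$. Level $\ell<J$ makes at most $T/2^\ell$ calls, each of expected cost at most $50\Gamma2^\ell\sqrt J$. The bound follows from~\eqref{eq:range}. \qed

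\subsection{Proof of Theorem~\ref{thm:nl}}

By Lemma~\ref{lem:scan}, it suffices to prove the bound $\Omega(kK\sqrt{V(k)})$ for each $k>0$ with $k\ge2n$ and $V(k)>0$. Take $h_i,\bar h,H$ from Lemma~\ref{lem:dual}.

\medskip
\noindent\textbf{The instance.}
Let $O_1,\dots,O_T:\R^{m+1}\to\R^d$ be independent uniformly random isometries, and let $r(u)=u/\sqrt{1+\|u\|^2}$. Fix a smooth nondecreasing $\varphi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $x=(x_1,\dots,x_T)\in(\R^d)^T$, put $y_0=1$ and $y_j=\ip{O_j\bar h}{r(x_j)}$. Define
\[
f_i(x)=\frac{\|x\|^2}8-\sum_{j=1}^T\varphi(y_{j-1})\big(1+\ip{O_jh_i}{r(x_j)}\big).
\]
Then $F(x)=\|x\|^2/8-\sum_j\varphi(y_{j-1})(1+y_j)$, and $F(0)-F^*\le2T$.

The map $r$ and its first two derivatives are bounded by absolute constants. So the Hessian of $f_i$ is block tridiagonal, with blocks of norm $O(1+\|h_i\|)$. The smoothness condition of Assumption~\ref{as:n} therefore holds with constant $C_1H$, where $C_1$ is absolute.

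\medskip
\noindent\textbf{Bound on the gradient.}
We claim that $y_T<1/2$ implies $\|\nabla F(x)\|\ge1/8$. Let $j$ be the first index with $y_j<1/2$. Write $u=x_j$, $y=y_j$, $e=O_j\bar h$ and $\omega=\sqrt{1+\|u\|^2}$. The $j$-th block of $\nabla F(x)$ is
\[
g=\frac u4-\frac A\omega\big(I-r(u)r(u)^\top\big)e,\qquad A=1+\varphi'(y_j)(1+y_{j+1})\ge1,
\]
with $A=1$ if $j=T$. Thus
\[
\ip ge=\frac{\omega y}4-\frac{A(1-y^2)}\omega,\qquad\ip gu=\frac{\|u\|^2}4-\frac{Ay}{\omega^2}.
\]
There are three cases.
\begin{itemize}
\item If $y\le-1/2$, then $\|u\|\ge1/2$ and $\|g\|\ge\|u\|/4\ge1/8$.
\item If $|y|<1/2$ and $\omega^2\le4A$, then $-\ip ge\ge\frac{3A}{4\omega}-\frac\omega8\ge\frac A{4\omega}\ge\frac18$.
\item If $|y|<1/2$ and $\omega^2>4A$, then $\|u\|^2>3$ and $\|g\|\ge\frac{\|u\|}4-\frac1{8\|u\|}\ge\frac18$.
\end{itemize}

\noindent\textbf{Bound on the progress.}
Consider an algorithm of cost at most $k(T-1)/2$. By Lemma~\ref{lem:phase} it has at most $T$ phases. In an \emph{ideal run}, evaluations in phase $p$ are answered with the summands $j>p$ deleted. An ideal answer for tuple $i$ depends on the isometries only through $O_1,\dots,O_{p-1}$ and $O_ph_i$.

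Take a point chosen in phase $p$ of the ideal run. It may be a point of the closing read, or the output. Let $U\subseteq U_p$ be the set of tuples answered so far in this phase. Condition on the algorithm's seed, on $O_1,\dots,O_{p-1}$, and on the vectors $O_ph_i$ revealed so far. The point is then fixed. Every choice made so far depends only on these quantities, so $O_p$ is uniform among the isometries consistent with them, and the later isometries remain uniform.

Split $\bar h=\Pi_U\bar h+(I-\Pi_U)\bar h$. The first part contributes at most $1/8$ to $y_p$. The image of the second part has norm at most $1$ and a uniform direction in a space of dimension at least $d-m-1$. By Chebyshev's inequality, $y_p>1/4$ has probability at most $64/(d-m-1)$. The same bound holds for each $y_j$ with $j>p$.

Choose $d$ large and take a union bound over at most $T(Q+1)$ events. With probability at least $0.99$, every point of every phase $p$ has $y_j\le1/4$ for all $j\ge p$. At such points the deleted summands and their gradients vanish, so the real and ideal runs coincide. The output then has $y_T\le1/4$, and hence $\|\nabla F\|\ge1/8$.

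\medskip
\noindent\textbf{Scaling.}
Replace $f_i(x)$ by $16\epsilon s\,f_i(x/s)$, where $s=16C_1H\epsilon/L$. The smoothness constant becomes $L$, and the gradient bound becomes $2\epsilon$. The initial gap is at most $\Delta$ for $T=\lfloor K/(512C_1H)\rfloor$. If $T\ge2$, the task requires cost $k(T-1)/2\gtrsim kK\sqrt{V(k)}$. If $T<2$, then $kK\sqrt{V(k)}\lesssim k<S$, and Lemma~\ref{lem:scan} applies. \qed

\subsection{Proof of Proposition~\ref{prop:designs}}

\noindent\textbf{Part 1.}
Covering $m$ tuples takes at least $N$ blocks. For $k<1$ nothing can be read, so $V(k)=1$ and $\Gamma\ge1$. For $k=N/2$, at least $m/2$ weights vanish. On a column of independent random signs, the mean squared error is $\E\sum_i(w_i-1/m)^2\ge1/(2m)$. Hence $\Gamma_n\ge\sqrt{N/(8b)}$ for $n\le N/4$. Together these bounds give $9\Gamma^2\ge1+N/b$.

\medskip
\noindent\textbf{Part 2.}
Let $m_B$ be the number of tuples stored only in block $B$. The blocks have at most $(2-\alpha)m$ slots, so $\sum_Bm_B\ge\alpha m$. Give each block an independent random sign. Let $g_i$ be that sign if tuple $i$ is stored only there, and $0$ otherwise.

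Take $k=\alpha N/2$, and cover the support of $w$ by at most $k$ blocks. The other blocks number at most $2N$, and their values $m_B$ sum to at least $\alpha m/2$. The estimate does not depend on their signs. By Cauchy--Schwarz, the mean squared error is at least
\[
\sum_{B\text{ not in the cover}}(m_B/m)^2\ge\frac{\alpha^2}{8N}.
\]
So $k\sqrt{V(k)}\ge\alpha^2\sqrt N/6$.

\medskip
\noindent\textbf{Part 3.}
For $1\le k<N$, average the means of $\lfloor k\rfloor$ independent uniform blocks. This gives $V(k)\le2/k$, so $k\sqrt{V(k)}\le\sqrt{2N}$. Values $k<1$ contribute at most $1$.

\medskip
\noindent\textbf{Part 4.}
For $k\ge2$, draw $a=\lfloor k/2\rfloor\ge k/4$ independent uniform blocks from each copy. For a block $B$ of the first copy, let $X_B$ be $N/a$ times the number of times it is drawn. Define $X'_{B'}$ in the same way for the second copy. The vectors $X,X'$ are independent, their entries have mean $1$, and their covariance matrices are at most $(N/a)I$. For $i\in B\cap B'$, set
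\[
w_i=\frac{X_B+X'_{B'}-X_BX'_{B'}}m=\frac{1-(X_B-1)(X'_{B'}-1)}m .
\]
This weight is zero unless $B$ or $B'$ was drawn. Let $g_{BB'}=\sum_{i\in B\cap B'}g_i$. The second-moment matrix of $(X-\mathbf 1)\otimes(X'-\mathbf 1)$ is at most $(N/a)^2I$, and $|B\cap B'|\le\lceil b/N\rceil$. For $\frac1m\sum_ig_i^2\le1$, the mean squared error is therefore at most
\[
\frac{N^2}{a^2m^2}\sum_{B,B'}g_{BB'}^2\le\frac{N^2\lceil b/N\rceil}{a^2m}\le\frac{1+N/b}{a^2}.
\]
Hence $k\sqrt{V(k)}\le4\sqrt{1+N/b}$. Values $k<2$ contribute at most $2$. \qed

\end{document}
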